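\documentclass[conference]{IEEEtran}
\usepackage{amsmath, amssymb, dsfont}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}

\newcommand{\probb}{\mathds{P}}
\newcommand{\expect}{\mathds{E}}
\newcommand{\ind}{\mathds{1}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\order}{\mathcal{O}}

\title{A Short Proof of the Small-queue Bound for a Corrected
Batch-and-allocate Uplink Scheduler}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Bodas and Sadiq (2013) concerns a single-carrier FDMA
uplink with $n$ users, $n$ sub-bands, and bounded i.i.d.\ arrivals and channels
that satisfy a load condition. It asserts that under their polynomial-time
Batch-and-allocate scheduler, the stationary overflow probability decays
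exponentially in $n,$ with an explicit lower bound on the rate. A short,
self-contained proof is given, based on a single one-timeslot drift inequality.

The scheduler has to be corrected first: as printed, it assigns more sub-bands
than exist, and its rule for handing out extra sub-bands is incompatible with the
stated rate. For the corrected scheduler the full bound is proved under the
original assumptions, with its channel term improved by a factor of four.
\end{abstract}

\begin{IEEEkeywords}
Single-carrier FDMA, Batch-and-allocate, rate function, Lyapunov drift
\end{IEEEkeywords}

\section{Introduction}
\label{sec:intro}

Delay-sensitive wireless traffic needs a scheduler that keeps every user's queue
short. On an uplink that uses single-carrier frequency division multiple access
(SCFDMA), the scheduler must do so while giving each user an \emph{interval} of
frequency sub-bands. Bodas and Sadiq~\cite{BS} show that MaxWeight scheduling is
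NP-complete under this constraint. They then propose the polynomial-time
Batch-and-allocate (BA) algorithm. Their main theorem \cite[Thm.~3]{BS},
reproduced as~\eqref{eq:original} below, bounds the exponential rate at which its
overflow probability vanishes as the numbers of users and sub-bands, both $n,$
grow. The arrivals and channels are bounded and i.i.d., and obey a load
condition.

The argument in~\cite{BS} has four parts: a perfect-matching estimate for random
graphs, imported from~\cite{BSYS09}; a bound on the probability that the maximum
queue-length rises; a lemma that the maximum falls within a constant number of
timeslots; and a bound on the stationary distribution, for which the reader is
sent to a proof in~\cite{BSYS11}. We keep a version of the second part. A greedy
count replaces the first, and one inequality,~\eqref{eq:drift}, replaces the last
two.

Two observations make this possible. (i)~\emph{The queues need not drain
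quickly.} The scheduler fails in a timeslot with exponentially small probability,
and the rate function ignores factors polynomial in $n.$ It is therefore enough
to shorten a single longest queue, and only when that queue has no arrivals.
(ii)~\emph{Perfect matchings are not needed.} With high probability each batch of
users has linearly many spare blocks of sub-bands, so even the last user to
choose has many to choose from.

Our theorem is about a corrected BA algorithm, and this cannot be avoided. The
printed algorithm does not define a feasible allocation, and
Appendix~\ref{app:printed} shows that~\eqref{eq:original} is false, for weak
channels, for any repair that retains its rule for extra sub-bands.
Section~\ref{sec:ba} lists the changes. The model and its assumptions are
unchanged, and the bound and running time are at least as good as those stated
in~\cite{BS}.

\section{Related Work}
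\label{sec:related}

The closest work is~\cite{BS}. From it we take the model, the batching of queues
by demand, the matching of queues to blocks of top-rate servers, and the idea of
tracking the number of longest queues. Its analysis follows that of Bodas,
Shakkottai, Ying and Srikant for the downlink~\cite{BSYS09, BSYS10, BSYS11}, where
there is no interval constraint. Greedy substitutes for matching are well studied
on the downlink, both for queue-lengths~\cite{BSYS10} and for
delays~\cite{JGSLS}. Our tools are standard as well: exponential drift bounds, as
in Hajek~\cite{Hajek}, and the method of types~\cite[Sec.~2.1]{DZ}. What we add is
the slow draining rule, and a Lyapunov function for it whose base is
exponentially large in $n.$ We know of no other proof of~\eqref{eq:original}. The
hardness results and the converse bound of~\cite{BS} are separate from that
theorem, and we do not revisit them.

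\section{System Model}
\label{sec:model}

There are $n$ queues (users) and $n$ servers (sub-bands), each indexed by
$[n] = \{1, \dots, n\}.$ In timeslot $t,$ queue $i$ receives $A_i(t)$ packets, and
server $j$ is able to remove $X_{ij}(t)$ packets from it.

\textbf{Arrival and channel processes:} All these random variables are
independent. For constants $M > K \ge 1,$
\begin{enumerate}
\item $\probb(A_i(t) = k) = p_k > 0$ for $0 \le k \le M,$ and $\sum_k p_k = 1$;
\item $\probb(X_{ij}(t) = k) = q_k$ for $0 \le k \le K,$ with $\sum_k q_k = 1$ and
$q_K > 0$;
\item $\sum_{k = 0}^M p_k \lceil k/K \rceil = 1 - \alpha$ for some
$\alpha \in (0, 1).$
\end{enumerate}
These are the assumptions of~\cite{BS}. The condition $q_K > 0$ is implicit there,
since~\eqref{eq:original} is vacuous without it. Put $m_0 = \lceil M/K \rceil.$
The third assumption gives $1 - \alpha \ge 1 - p_0,$ that is, $p_0 \ge \alpha.$

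Having seen the current arrivals and channels, the scheduler gives the queues
disjoint, possibly empty, intervals $J_i(t) \subseteq [n]$ of servers. With
$a^+ = \max(a, 0),$ the queue-lengths become
\begin{equation}
Q_i(t) = \Big(Q_i(t - 1) + A_i(t) - \sum_{j \in J_i(t)} X_{ij}(t)\Big)^+.
\label{eq:evol}
\end{equation}
Let $\hat{Q}(t) = \max_i Q_i(t).$ For an integer $b \ge 0,$ the rate function is
\[
\I(b) = \liminf_{n \to \infty} \frac{-1}{n} \log \probb(\hat{Q}(t) > b),
\]
with the probability taken in the stationary regime.

Fix any $\epsilon \in (0, \alpha/(2Mm_0)).$ Among probability vectors
$y = (y_0, \dots, y_M),$ let $\B_\epsilon$ consist of those with
$|y_k - p_k| < \epsilon$ for all $k.$ Write
$D(y \| p) = \sum_k y_k \log(y_k/p_k),$ and define
\begin{align*}
\tau(\epsilon) &= \inf_{y \notin \B_\epsilon} D(y \| p),\\
\beta &= \frac{\alpha}{m_0(m_0 + 1)} \log \frac{1}{1 - q_K^{m_0}}
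\in (0, \infty],\\
\zeta &= \min(\tau(\epsilon), \beta).
\end{align*}
The complement of $\B_\epsilon$ is compact and excludes $p.$ It contains the
point mass at $M,$ because $p_0 > \epsilon.$ Since $D(\cdot \| p)$ is continuous
and is positive away from $p,$ we have $0 < \zeta < \infty.$ In this notation, the
bound stated in \cite[Thm.~3]{BS} is
\begin{equation}
\I(b) \ge \frac{b + 1}{M} \min\Big(\tau(\epsilon), \frac{\beta}{4}\Big).
\label{eq:original}
\end{equation}

\section{The Batch-and-allocate Algorithm}
\label{sec:ba}

We begin with the subroutine that serves one batch. Throughout, any choice left
open is made by a fixed rule that depends only on the current input. The vector
$Q(t)$ of queue-lengths is then a Markov chain.

\smallskip\hrule\smallskip
\noindent\textbf{Selective-allocate (SA) algorithm:}\\
\textbf{Input:} An integer $k \ge 1,$ a set $\U$ of queues, an interval $\V$ of
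servers, and their rates $X_{ij}(t).$

\noindent\textbf{Steps:}
\begin{enumerate}
\item Cut $\V$ into $\lfloor |\V|/k \rfloor$ disjoint blocks of $k$ consecutive
servers.
\item Join queue $i \in \U$ to a block if $X_{ij}(t) = K$ for every server $j$ of
that block.
\item In this bipartite graph, compute either a largest matching (as
in~\cite{BS}) or the \emph{greedy} matching, in which each queue in order of index
takes the first free block joined to it, if there is one.
\end{enumerate}
\noindent\textbf{Output:} The matching, denoted $SA(k, \U, \V).$
\smallskip\hrule\smallskip

\noindent\textbf{Batch-and-allocate (BA) algorithm, corrected:}\\
\textbf{Input:} $Q_i(t - 1),$ $A_i(t)$ and $X_{ij}(t)$ for $i, j \in [n].$

\noindent\textbf{Steps:}
\begin{enumerate}
\item Let $m = \hat{Q}(t - 1),$ and let $\ell$ be the first queue with
$Q_\ell(t - 1) = m.$ Give queue $i$ the \emph{target} $h_i = m$ if
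$Q_i(t - 1) = m,$ and $h_i = m - 1$ otherwise. If $A_\ell(t) = 0,$ lower $h_\ell$
to $m - 1.$

\item Queue $i$ \emph{requests}
\[
r_i = \big\lceil (Q_i(t - 1) + A_i(t) - h_i)^+ / K \big\rceil
\]
servers. Let $n' = n - \sum_i r_i.$ If $n' < 0,$ output any valid allocation and
stop.\label{step:request}

\item Form the batches $\D_r = \{i : r_i = r\},$ $1 \le r \le m_0,$ and put
\[
s = \left\lfloor \frac{2n'}{m_0(m_0 + 1)} \right\rfloor.
\]
Starting from server $1,$ lay out successive intervals $\T_1, \dots, \T_{m_0}$
with $|\T_r| = r(|\D_r| + s).$

\item For each $r,$ give every queue matched by $SA(r, \D_r, \T_r)$ its block.
\end{enumerate}
\noindent\textbf{Output:} The resulting intervals $J_i(t).$
\smallskip\hrule\smallskip

Informally, no queue may pass the current maximum, and no new queue may reach it.
When queue $\ell$ has no arrivals, it is pushed below the maximum. The algorithm
does not use the probabilities $p_k$ and $q_k.$

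The targets satisfy $h_i \ge Q_i(t - 1),$ and so
$r_i \le \lceil A_i(t)/K \rceil,$ with one exception: if $A_\ell(t) = 0,$ then
$r_\ell = 1.$ Hence
\begin{equation}
r_i \le m_0 \quad \text{and} \quad
\sum_i r_i \le 1 + \sum_i \lceil A_i(t)/K \rceil.
\label{eq:requests}
\end{equation}
The intervals $\T_r$ fit, because their total length is
$n - n' + s\,m_0(m_0 + 1)/2 \le n.$

\textbf{Changes from~\cite{BS}:} Besides allowing greedy matching, we have made
three.

(i)~The printed SA algorithm looks only at the first $k|\U|$ servers, so spare
servers cannot help it. We use all the blocks, as the proof of
\cite[Lemma~1]{BS} does.

(ii)~The server sets in Step~4 of the printed BA algorithm have total size
$n + n'/2,$ in its notation. We resize them to fit. We also leave the overloaded
case open, since the proof works for any valid allocation there.

(iii)~In both versions, a queue requests the number of servers needed to end the
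timeslot at length at most $m,$ or one extra. In~\cite{BS} the extra servers go
first to the queues with the largest need. This creates blocks of length
$m_0 + 1,$ which are too rarely usable for~\eqref{eq:original} to hold in general
(Appendix~\ref{app:printed}). Here the targets decide who gets an extra server.

\smallskip
The analysis starts with a single batch.

\begin{lem}\label{lem:sa}
Fix $\U$ and $\V$ with $|\V| = k(|\U| + s),$ where $s \ge 0$ is an integer. The
probability that $SA(k, \U, \V)$ leaves a queue unmatched is at most
$|\U|(1 - q_K^k)^{s + 1}.$
\end{lem}
\begin{IEEEproof}
See Appendix~\ref{app:sa}.
\end{IEEEproof}

Say that timeslot $t$ \emph{fails} if $n' < 0$ or some queue in a batch is left
unmatched, and call this event $F_t.$ If the timeslot does not fail, each queue
$i$ gets $r_i$ servers of rate $K.$ By~\eqref{eq:evol},
\begin{equation}
Q_i(t) \le h_i^+ \ \text{ for all } i, \text{ unless $F_t$ occurs.}
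\label{eq:targets}
\end{equation}
Failures are exponentially rare, whatever the state.

\begin{lem}\label{lem:fail}
For all large $n,$ uniformly in $Q(t - 1),$
\[
\probb(F_t \mid Q(t - 1)) \le \delta_n := 2(n + 1)^{M + 1} e^{-n\zeta}.
\]
\end{lem}
\begin{IEEEproof}
See Appendix~\ref{app:fail}.
\end{IEEEproof}

We can now state the main result.

\begin{thm}\label{thm:main}
Under the assumptions of Section~\ref{sec:model} and the corrected BA algorithm,
with either matching rule, the chain $Q(t)$ has a unique stationary distribution
for all large $n.$ For every integer $b \ge 0$ and every
$\epsilon \in (0, \alpha/(2Mm_0)),$
\[
\I(b) \ge \frac{b + 1}{M} \min(\tau(\epsilon), \beta) > 0.
\]
In particular,~\eqref{eq:original} holds.
\end{thm}
\begin{IEEEproof}
See Appendix~\ref{app:main}.
\end{IEEEproof}

The running time is that of \cite[Thm.~4]{BS}, or less.

\begin{thm}\label{thm:time}
For fixed $M$ and $K,$ and with the servers left idle when $n' < 0,$ the corrected
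BA algorithm takes $\order(n^{2.5})$ operations per timeslot with largest
matchings, and $\order(n^2)$ with greedy matchings.
\end{thm}
\begin{IEEEproof}
See Appendix~\ref{app:time}.
\end{IEEEproof}

\section{Extensions}
\label{sec:ext}

Two variations, under the same assumptions, need almost no further work.

(i)~\textbf{More extra servers:} The algorithm in~\cite{BS} gives an extra server
to many queues at once, and this can be retained. After Step~\ref{step:request},
choose at most $n'/2$ queues with $r_i < m_0,$ without looking at the channels (for
example, largest request first). Raise their requests by one and recompute $n'.$
Then~\eqref{eq:targets} and $r_i \le m_0$ still hold, and $n'$ is at worst halved.
The same proofs give Theorem~\ref{thm:main} with $\beta/2$ for $\beta,$ which
still implies~\eqref{eq:original}.

(ii)~\textbf{Rounding up:} In Appendix~\ref{app:main}, replace the weight $z^m$ by
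$(2n)^m w^{\lceil m/M \rceil},$ where $w = p_0/(2n^2 (2n)^M \delta_n)$ is at least
$1$ for large $n.$ This weight equals $1$ at $m = 0.$ It grows by a factor of at
least $2n$ per level, and by exactly $z^M$ per $M$ levels. These are the only
properties used for~\eqref{eq:drift}, so the same proof gives
$\I(b) \ge \lceil (b + 1)/M \rceil \zeta.$

\section{Conclusions}
\label{sec:concl}

We proved the small-queue bound of Bodas and Sadiq, in their i.i.d.\ model, for a
corrected form of their scheduler. The proof bounds the probability that one
timeslot fails and inserts this in a one-step drift inequality. It needs no
perfect-matching theorem, no multi-timeslot draining lemma, and no auxiliary
Markov chain.

\appendices

\section{Proof of Lemma~\ref{lem:sa}}
\label{app:sa}

A largest matching is no smaller than the greedy one, so consider the latter.
When a queue's turn comes, at least $s + 1$ blocks are free. Which blocks these
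are depends only on the channels of earlier queues. The queue is therefore joined
to each of them independently with probability $q_K^k,$ and misses them all with
probability at most $(1 - q_K^k)^{s + 1}.$ Sum over the queues.

\section{Proof of Lemma~\ref{lem:fail}}
\label{app:fail}

Let $Y_k$ be the fraction of queues with $A_i(t) = k.$ Each arrival vector with
$Y = y$ has probability
\[
\prod_k p_k^{ny_k} = e^{-nD(y \| p)} \prod_k y_k^{ny_k}.
\]
The last product is the probability of the same vector under i.i.d.\ sampling
from $y.$ Summing over these vectors gives $\probb(Y = y) \le e^{-nD(y \| p)}.$ As
$Y$ takes at most $(n + 1)^{M + 1}$ values,
\[
\probb(Y \notin \B_\epsilon) \le (n + 1)^{M + 1} e^{-n\tau(\epsilon)}
\le \delta_n/2.
\]

Now fix $Q(t - 1)$ and an arrival vector with $Y \in \B_\epsilon.$
By~\eqref{eq:requests} and $\epsilon M m_0 < \alpha/2,$ for large $n$ we have
\[
\sum_i r_i \le 1 + n(1 - \alpha + \epsilon M m_0) \le n - n\alpha/2.
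\]
Thus $n' \ge n\alpha/2$ and $s + 1 > n\alpha/(m_0(m_0 + 1)).$ The sets $\D_r$ and
$\T_r$ do not depend on the current channels, so Lemma~\ref{lem:sa} applies to
each batch. Some queue is unmatched with probability at most
\[
n(1 - q_K^{m_0})^{s + 1} \le n e^{-n\beta} \le \delta_n/2.
\]
Adding the two bounds proves the lemma.

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

Define $z > 0$ by $z^M = p_0/(2n^2\delta_n).$ Then
$\frac{1}{n}\log z \to \zeta/M > 0.$ Take $n \ge 2$ so large that $z \ge 2n$ and
Lemma~\ref{lem:fail} holds. Let $N(t) \in [n]$ be the number of queues of length
$\hat{Q}(t),$ and put
\[
\Phi(t) = N(t)\, z^{\hat{Q}(t)}.
\]

\noindent\textbf{Step 1: The drift inequality.}
Write $m, N, \Phi$ for $\hat{Q}(t - 1), N(t - 1), \Phi(t - 1),$ and let
$\chi = \ind\{A_\ell(t) = 0\}.$ On every sample path,
\begin{equation}
\Phi(t) \le \Big(1 - \frac{\chi}{n} + n z^M \ind_{F_t}\Big)\Phi + 1.
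\label{eq:drift}
\end{equation}
Indeed, if the timeslot fails, then $\Phi(t) \le n z^{m + M} \le n z^M \Phi.$
Otherwise $\hat{Q}(t) \le m$ by~\eqref{eq:targets}, and there are three cases.
\begin{enumerate}
\item If $m = 0,$ then $\Phi(t) = \Phi = n = (1 - 1/n)\Phi + 1.$
\item If $\hat{Q}(t) < m,$ then
$\Phi(t) \le n z^{m - 1} \le \Phi/2 \le (1 - 1/n)\Phi.$
\item If $\hat{Q}(t) = m \ge 1,$ then by~\eqref{eq:targets} only queues with
target $m$ can have length $m.$ Hence $N(t) \le N - \chi \le (1 - \chi/n)N.$
\end{enumerate}

\noindent\textbf{Step 2: The tail bound.}
The index $\ell$ is determined by $Q(t - 1),$ so
$\expect[\chi \mid Q(t - 1)] = p_0.$ Also $n z^M \delta_n = p_0/(2n).$ Start the
system empty. Taking expectations in~\eqref{eq:drift} and using
Lemma~\ref{lem:fail},
\[
\expect\,\Phi(t) \le \Big(1 - \frac{p_0}{2n}\Big)\expect\,\Phi(t - 1) + 1.
\]
Since $\Phi(0) = n,$ induction gives $\expect\,\Phi(t) \le 2n/p_0.$ By Markov's
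inequality, for all $t$ and $b,$
\begin{equation}
\probb(\hat{Q}(t) > b) \le \frac{2n}{p_0}\, z^{-(b + 1)}.
\label{eq:tail}
\end{equation}

\noindent\textbf{Step 3: Stationarity.}
A timeslot with no arrivals and all rates equal to $K$ has positive probability.
It removes at least one packet from a nonempty system, and leaves an empty system
empty. So the chain has exactly one closed communicating class, which contains the
empty state and is aperiodic. For an irreducible aperiodic countable chain, either
the law at time $t$ converges to a unique stationary distribution, or the
probability of every finite set tends to $0$ \cite[Sec.~1.8]{Norris}. Taking $b$
large in~\eqref{eq:tail} excludes the second alternative. Hence the stationary
distribution exists, is unique, and satisfies~\eqref{eq:tail}. Applying
$-\frac{1}{n}\log$ and letting $n \to \infty$ gives $\I(b) \ge (b + 1)\zeta/M.$

\section{Proof of Theorem~\ref{thm:time}}
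\label{app:time}

The targets, requests and intervals take $\order(n)$ operations. Building the
bipartite graphs reads each $X_{ij}(t)$ at most once, and greedy matching examines
each queue--block pair at most once. Both take $\order(n^2)$ operations. A largest
matching in a bipartite graph on $v$ nodes can be found in $\order(v^{2.5})$
operations~\cite{HK}, and there are $m_0$ graphs with $v \le 2n.$

\section{Why the Extra-server Rule Must Change}
\label{app:printed}

This appendix justifies change~(iii) of Section~\ref{sec:ba}, and is not used in
the proofs above.

Start the printed algorithm from the empty state. By the law of large numbers,
with probability tending to $1$ there are linearly many spare servers and linearly
many queues that need $m_0$ servers. Steps~4 and~5 of~\cite{BS} give the extra
servers to these queues first. So, however the server sets are resized, the
following happens with probability at least $1/2$ for large $n.$ Some queue with
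arrivals is offered only disjoint blocks of length $m_0 + 1,$ the queue and the
blocks being chosen without regard to the channels, and it is served only if one
of these blocks has rate $K$ throughout.

There are at most $n$ such blocks. An empty system therefore becomes nonempty with
probability at least $\eta = \frac{1}{2}(1 - q_K^{m_0 + 1})^n.$ Any stationary
distribution then has $\probb(\hat{Q} > 0) \ge \eta\, \probb(\hat{Q} = 0),$ and so
$\probb(\hat{Q} > 0) \ge \eta/2.$ This gives
\[
\I(0) \le \log \frac{1}{1 - q_K^{m_0 + 1}}.
\]
Fix the arrival law and $\epsilon,$ and let $q_K \to 0.$ This upper bound is of
order $q_K^{m_0 + 1},$ whereas the right side of~\eqref{eq:original} is of order
$q_K^{m_0}.$ Under the printed rule,~\eqref{eq:original} thus fails at $b = 0$ for
all small $q_K > 0.$

\end{document}
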